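# THE SHARP RATE OF STRONG CONVERGENCE FOR A RECURSIVE DENSITY ESTIMATOR OF RIGHT TAIL DECREASING SAMPLES AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence is right tail decreasing (RTD) if conditioning on an increasing event of the other variables never lowers the hazard rate of a given variable. Such sequences are extended negatively dependent. We study the recursive kernel density estimator for RTD sequences with a common bounded density, a compactly supported kernel of bounded variation and bandwidths $h_n=n^{-\nu}$, $0<\nu<1$. For nondecreasing $\lambda_n$, its random error is $o(\lambda_n/\sqrt{nh_n})$ a.s. at almost every point, for all such sequences, if and only if $\sum 1/(n\lambda_n^2)<\infty$. No stationarity, mixing or covariance decay is assumed. We bound the Hausdorff dimension of the points with slower rates. For stationary RTD sequences without ties we prove asymptotic normality, with the i.i.d. variance, at almost every point. We also find the minimax $L^p$ rate for $s$-Hölder densities on an interval away from the right endpoint of the distribution: it is the i.i.d. rate for $p<2+1/s$ and is polynomially slower for $p>2+1/s$. The pointwise results are applied to hazard rate estimation.

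*Mathematics subject classification (2020):* 62G07, 62G20, 60E15, 60F15.

*Keywords and phrases:* END sequence, right tail decreasing sequence, recursive density estimator, hazard rate, strong convergence rate, minimax rate.

## 1. Introduction

We call a sequence $\{X_n,n\geqslant1\}$ *right tail decreasing* (RTD) if

$$u\longmapsto E\left[\phi(X_j,\ j\in A)\mid X_i>u\right]\quad\text{is nonincreasing} \tag{1.1}$$

for every $i$, every finite set $A\not\ni i$ and every bounded, coordinatewise nondecreasing Borel function $\phi$. Only values of $u$ with $P(X_i>u)>0$ are considered. The sequence is *pairwise RTD* if (1.1) holds whenever $A$ has one element.

For variables with densities, (1.1) says that the hazard rate of $X_i$, given an increasing event of the other variables, is at least its unconditional hazard rate. Comparison with $u=-\infty$ and induction show that upper and lower orthant probabilities are at most the products of their marginal probabilities. So RTD sequences are extended negatively dependent (END) in the sense of Liu ([1], 2009), with constant $M=1$.

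Right tail monotonicity of pairs was studied by Esary and Proschan ([2], 1972). Condition (1.1) is the case of one conditioning variable in the right tail condition of Dubhashi and Ranjan ([3], 1998). It follows from the condition of Block, Savits and Shaked ([4], 1985), in which $X_i>u$ is replaced by $X_i=u$. Su and Hu ([5], 2026) discuss the relations among such notions. Gaussian sequences with nonpositive correlations are RTD. The class is closed under strictly increasing transformations, independent concatenation, and mixtures of laws with the same marginals.

Let the $X_n$ have a common density $f$ and distribution function $F$. Write $\overline F=1-F$ and $r=f/\overline F$, and let $F_n$ be the empirical distribution function. The recursive estimator of Wolverton and Wagner ([6], 1969) and the corresponding hazard rate estimator are

$$f_n(x)=\frac1n\sum_{j=1}^n\frac1{h_j}K\Big(\frac{x-X_j}{h_j}\Big),\qquad r_n(x)=\frac{f_n(x)}{1-F_n(x)}. \tag{1.2}$$

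For END samples, Li ([7], 2017) considered the two normalizations

$$\Big[\frac{nh_n^2}{\log n(\log\log n)^l}\Big]^{1/2}\qquad\text{and}\qquad\Big[\frac{nh_n}{\log n(\log\log n)^l}\Big]^{1/2}. \tag{1.3}$$

The first is obtained for kernels of bounded variation. For twice differentiable $f$ it gives the rate $n^{-1/3}$, up to logarithms. The second would give the i.i.d. rate $n^{-2/5}$. However, its proof needs a kernel that is monotone on the whole line, and no such kernel has integral one.

Related strong rates were obtained by Li and Yang ([8], 2005) for negatively associated samples and by Li, Zhou and Liu ([9], 2018) for widely orthant dependent samples. Ba et al. ([10], 2026) discuss the reliance of this literature on monotone kernels. The central limit theorems of Roussas ([11], 2000) and Liang and Baek ([12], 2004) impose quantitative conditions on the dependence.

We show that the qualitative condition (1.1) is enough for the second normalization in (1.3) at almost every point, and that the exact range of validity is $l>1$. The two normalizations are the endpoints of a scale indexed by the dimension of the set of points considered. Exceptional points do occur, and they limit every estimator: the minimax $L^p$ rate changes at $p=2+1/s$. A change of this type is known for independent data over Besov classes, see Donoho et al. ([13], 1996). Here it is caused by dependence and occurs over Hölder classes.

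The main observation is that the covariances of kernel terms are controlled by the increments of one bounded *monotone* function. Such a function cannot increase quickly in many places. We combine this with several known devices: domination by monotone functions from Newman ([14], 1980), the pathwise Doob inequality of Acciaio et al. ([15], 2013), the characteristic function method of Tikhomirov ([16], 1980), and Gaussian interpolation as in Pitt ([17], 1982).

Recall that a family is negatively associated (NA) if bounded nondecreasing functions of disjoint subfamilies have nonpositive covariance ([18], 1983). Below, $\mathcal H^\alpha$ is the $\alpha$-dimensional Hausdorff measure, $K_h=h^{-1}K(\cdot/h)$, and $F_0$ is the uniform distribution function on $[-2,8]$, with density $f_0$. The letters $c,C$ stand for positive constants that need not be the same at each occurrence.

## 2. Main results

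We use the following conditions.

ASSUMPTIONS.

(A1) $K$ has bounded variation, vanishes outside $[-1,1]$, and $\int K=1$.

(A2) $h_n=n^{-\nu}$ with $0<\nu<1$.

(A3) The $X_n$ have a common bounded density $f$.

Throughout, $\{\lambda_n\}$ is a positive nondecreasing sequence.

THEOREM 2.1. *Let $\{X_n\}$ be RTD, let (A1)–(A3) hold, and suppose that*

$$\sum_{n\geqslant1}\frac1{n\lambda_n^2}<\infty. \tag{2.1}$$

*(i) For $0<\alpha\leqslant1$ and all $x$ outside a set of $\mathcal H^\alpha$-measure zero,*

$$\lambda_n^{-1}\big(nh_n^{2-\alpha}\big)^{1/2}\big(f_n(x)-Ef_n(x)\big)\to0\quad a.s. \tag{2.2}$$

*In particular, $f_n(x)-Ef_n(x)=o(\lambda_n/\sqrt{nh_n})$ a.s. for Lebesgue almost every $x$.*

*(ii) If in addition $\{-X_n\}$ is pairwise RTD, then (2.2) holds with $\alpha=1$ at every $x$ with $0<F(x)<1$.*

*(iii) If $\{X_n\}$ is only pairwise RTD, then (i) and (ii) hold with $\lambda_n\log n$ in place of $\lambda_n$ in (2.2).*

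Neither the series condition nor the exponent $2-\alpha$ can be improved.

THEOREM 2.2. *Let (A1) and (A2) hold.*

*(i) If the series (2.1) diverges, there is a sequence with marginal $F_0$, both NA and RTD, such that for every $x\in[0,1]$,*

$$\limsup_n\lambda_n^{-1}\sqrt{nh_n}\,|f_n(x)-f(x)|=\infty\quad a.s.$$

*(ii) Let $0\leqslant\alpha\leqslant1$ and $\nu(2-\alpha)<1$. Suppose that $\mathcal E\subset[0,1]$ can be covered by $O(h^{-\alpha})$ intervals of length $h$ as $h\to0$. Then there is a sequence with marginal $F_0$, both NA and RTD, such that for every $x\in\mathcal E$,*

$$\limsup_n\big(nh_n^{2-\alpha}\big)^{1/2}|f_n(x)-f(x)|>0\quad a.s.$$

In these examples $Ef_n=f$ on $[0,1]$. Part (ii) covers a single point, with $\alpha=0$, and self-similar Cantor sets of positive $\mathcal H^\alpha$-measure. The examples are not stationary, and we do not claim that (2.1) is necessary within the stationary class. Remark 4.1 shows that RTD cannot be replaced by NA or END in Theorem 2.1.

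THEOREM 2.3. *Let $\{X_n\}$ be strictly stationary and RTD, let (A1)–(A3) hold, and suppose that $P(X_1=X_j)=0$ for $j>1$. Then for almost every $x$,*

$$\sqrt{nh_n}\big(f_n(x)-Ef_n(x)\big)\xrightarrow{d}N\big(0,\sigma^2(x)\big),\qquad\sigma^2(x)=\frac{f(x)}{1+\nu}\int K^2.$$

The next theorem concerns arbitrary estimators. Fix $s>0$ and $L\geqslant1$. Let $\mathcal F$ be the class of densities $f\leqslant L$ with $F(2)\leqslant1/2$ and Hölder norm $\|f\|_{C^s[-1,2]}\leqslant L$. For integer $s$, this norm uses the Lipschitz constant of $f^{(s-1)}$. Write $\|\cdot\|_p$ for the norm of $L^p[0,1]$, and put

$$\mathcal R_n(p)=\inf_{\hat f}\ \sup E\|\hat f-f\|_p .$$

The supremum is over all pairwise RTD samples $X_1,\dots,X_n$ with a common density $f\in\mathcal F$.

THEOREM 2.4. *As $n\to\infty$,*

$$\mathcal R_n(p)\asymp\begin{cases}n^{-s/(2s+1)},&1\leqslant p<2+1/s,\\ n^{-(s+1/p)/(2s+2)},&2+1/s<p\leqslant\infty.\end{cases}$$

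*For $p=2+1/s$, the risk lies between $cn^{-s/(2s+1)}$ and $Cn^{-s/(2s+1)}\log n$. One estimator, depending on $s$ and $L$, attains all the upper bounds. The lower bounds remain true for strictly stationary sequences that are both NA and RTD.*

Finally we return to (1.3) and to the hazard rate.

THEOREM 2.5. *Let $\{X_n\}$ be RTD and let (A1)–(A3) hold, with $\int uK(u)\,du=0$ and $\nu\geqslant1/5$. Suppose that $f$ has a bounded second derivative on an open set $G\subset\{F<1\}$.*

*(i) For $l>1$ and almost every $x\in G$,*

$$\Big[\frac{nh_n}{\log n(\log\log n)^l}\Big]^{1/2}\big(|f_n(x)-f(x)|+|r_n(x)-r(x)|\big)\to0\quad a.s.$$

*For $l\leqslant1$ this can fail, for both estimators, at every point of an interval.*

*(ii) If $\nu>1/5$ and the conditions of Theorem 2.3 hold, then for almost every $x\in G$,*

$$\sqrt{nh_n}\big(r_n(x)-r(x)\big)\xrightarrow{d}N\big(0,\sigma^2(x)/\overline F(x)^2\big).$$

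## 3. Some auxiliary results

In Lemmas 3.1–3.3 the sequence is pairwise RTD and satisfies (A3). For $i\ne j$ and $F(u),F(y)<1$, define

$$\Phi_{ij}(u,y)=1-\frac{P(X_i>u,\ X_j>y)}{\overline F(u)\overline F(y)},\qquad D_{ij}(u)=\Phi_{ij}(u,u).$$

By pairwise RTD, $\Phi_{ij}$ is nonnegative and nondecreasing in each argument. Hence $D_{ij}=D_{ji}$ is nonnegative, continuous and nondecreasing. Since $\operatorname{Var}\sum_{i\in A}I(X_i>u)\geqslant0$, every finite set $A$ satisfies

$$\sum_{i,j\in A,\ i\ne j}D_{ij}(u)\leqslant|A|\,\frac{F(u)}{\overline F(u)}. \tag{3.1}$$

For an interval $\Delta=[a,b]$ with $F(b)<1$, put

$$c_{ij}(\Delta)=D_{ij}(b)-D_{ij}(a)+P(X_1\in\Delta)D_{ij}(b),$$

$$v_A(\Delta)=|A|P(X_1\in\Delta)+\sum_{i,j\in A,\ i\ne j}c_{ij}(\Delta).$$

LEMMA 3.1. *Let the functions $g_j$ vanish outside $\Delta$ and have total variation at most $V$. Let $A$ be finite, let $i\notin A$, and let $\Psi=\Lambda(g_j(X_j),\ j\in A)$, where $|\Lambda(y)-\Lambda(y')|\leqslant\sum_j|y_j-y_j'|$. If the sequence is RTD, or if $|A|=1$, then*

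$$|\operatorname{Cov}(g_i(X_i),\Psi)|\leqslant V^2\sum_{j\in A}c_{ij}(\Delta).$$

*Proof.* Changing $g_j$ on a countable set has no effect. So we may write $g_j(y)=\int I(y>u)\,dg_j(u)$, where $dg_j$ is a signed measure on $\Delta$ of total variation at most $V$. Put

$$B=\sum_{j\in A}\int I(X_j>y)\,|dg_j|(y).$$

Both $B+\Psi$ and $B-\Psi$ are bounded nondecreasing functions of $(X_j)_{j\in A}$. Define

$$e(u)=E[\Psi\mid X_i>u]-E\Psi,$$

$$d(u)=EB-E[B\mid X_i>u]=\sum_{j\in A}\int\overline F(y)\Phi_{ij}(u,y)\,|dg_j|(y).$$

By (1.1), the functions $d+e$ and $d-e$ are nondecreasing. Both vanish at $-\infty$. For $y\in\Delta$ we have

$$D_{ij}(a)\leqslant\Phi_{ij}(a,y)\leqslant\Phi_{ij}(b,y)\leqslant D_{ij}(b).$$

Hence, for $u\in\Delta$,

$$|e(a)|\leqslant d(a)\leqslant V\sum_{j\in A}D_{ij}(b),\qquad|e(u)-e(a)|\leqslant d(b)-d(a)\leqslant V\sum_{j\in A}\big(D_{ij}(b)-D_{ij}(a)\big).$$

Finally,

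$$\operatorname{Cov}(g_i(X_i),\Psi)=\int\overline F\,e\,dg_i=e(a)Eg_i(X_i)+\int\overline F(u)\big(e(u)-e(a)\big)\,dg_i(u),$$

and $|Eg_i(X_i)|\leqslant VP(X_1\in\Delta)$. This gives the bound. $\square$

LEMMA 3.2. *Let $g_j$ be as in Lemma 3.1 and let $A$ consist of $m$ consecutive integers. Let $S_1,\dots,S_m$ be the partial sums of $g_j(X_j)-Eg_j(X_j)$, $j\in A$. Then*

$$ES_m^2\leqslant V^2v_A(\Delta),\qquad E\max_{k\leqslant m}S_k^2\leqslant(\log_22m)^2V^2v_A(\Delta).$$

*If the sequence is RTD, then $E\max_{k\leqslant m}S_k^2\leqslant12V^2v_A(\Delta)$.*

*Proof.* The first bound follows from Lemma 3.1 applied to pairs.

For the second, write $S_k$ as a sum over dyadic blocks of distinct lengths and use the Cauchy–Schwarz inequality. There are at most $\log_22m$ lengths. For each length the blocks are disjoint, so their second moments add up to at most $V^2v_A(\Delta)$.

For the third, put $S_0=0$ and $M_k=\max_{0\leqslant j\leqslant k}S_j$. Since $S_k=M_k$ whenever $M_k>M_{k-1}$, summation by parts gives

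$$\sum_{k=1}^mM_{k-1}(S_k-S_{k-1})=M_mS_m-\sum_{k=1}^mM_k(M_k-M_{k-1})\leqslant M_mS_m-\tfrac12M_m^2.$$

Together with $(2S_m-M_m)^2\geqslant0$, this gives the pathwise Doob inequality

$$M_m^2\leqslant4S_m^2-4\sum_{k=1}^mM_{k-1}(S_k-S_{k-1}).$$

Lemma 3.1 applies with $\Psi=M_{k-1}$. So the last sum has expectation at most $\frac12V^2v_A(\Delta)$ in absolute value, and $EM_m^2\leqslant6V^2v_A(\Delta)$. The same argument for $-g_j$ completes the proof. $\square$

LEMMA 3.3. *Write $\Delta_h(x)=[x-h,x+h]$.*

*(i) Let $x_0<x_1$, $F(x_1)<1$ and $0<\alpha\leqslant1$. Let $\mu$ be a finite measure on $(-\infty,x_0]$ with $\mu(\Delta_h(y))\leqslant C_\mu h^\alpha$ for all $y,h$. Then for $h\leqslant\min(1,x_1-x_0)$,*

$$\int v_A(\Delta_h(x))\,d\mu(x)\leqslant C|A|h^\alpha.$$

*Here $C$ depends only on $\mu$, $C_\mu$ and upper bounds for $f$ and $1/\overline F(x_1)$.*

*(ii) If $\{-X_n\}$ is also pairwise RTD and $0<F(x)<1$, then $v_A(\Delta_h(x))\leqslant C|A|h$ for all $A$ and all small $h$.*

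*Proof.* (i) By Fubini's theorem,

$$\int\big(D_{ij}(x+h)-D_{ij}(x-h)\big)\,d\mu(x)\leqslant\int_{-\infty}^{x_1}\mu(\Delta_h(y))\,dD_{ij}(y)\leqslant C_\mu h^\alpha D_{ij}(x_1).$$

Sum over $i\ne j$, and use (3.1) and $P(X_1\in\Delta_h(x))\leqslant Ch$.

(ii) Put $Q=F/\overline F$. The function

$$\frac{D_{ij}(u)}{Q(u)^2}=1-\frac{P(X_i\leqslant u,\ X_j\leqslant u)}{F(u)^2}$$

is nonincreasing, by the hypothesis on $\{-X_n\}$. Near $x$, the function $Q$ is Lipschitz and bounded away from zero. Therefore

$$D_{ij}(x+h)-D_{ij}(x-h)\leqslant\Big(1-\frac{Q(x-h)^2}{Q(x+h)^2}\Big)D_{ij}(x+h)\leqslant ChD_{ij}(x+h).$$

Now apply (3.1). $\square$

Our dependent examples all come from one construction. Let $(\tau_{ij})$ be a finite or infinite correlation matrix with nonnegative entries. Let $\delta>0$ satisfy $\delta^2\sum_{j\ne i}\tau_{ij}\leqslant1$ for every $i$. Take mutually independent Gaussian families $(Z_i)_i,(W_{i1})_i,\dots,(W_{iN})_i$ as follows.

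- The $Z_i$ are standard normal, with covariances $-\delta^2\tau_{ij}$ for $i\ne j$. They exist by diagonal dominance.
- Each family $(W_{iq})_i$ has constant mean $\theta$ and covariance matrix $(\tau_{ij})$. Write $W_i=(W_{i1},\dots,W_{iN})$.

Let $\psi_1,\dots,\psi_N$ be smooth nonnegative functions with

$$\sum_q\psi_q(u)^2\leqslant1,\qquad\rho(u):=\delta\sum_q|\psi_q'(u)|\leqslant\frac1{20}. \tag{3.2}$$

With $T=\tanh$, define

$$\kappa(u)=\tfrac14F_0(u)\exp\Big(-3\delta\sum_q\psi_q(u)\Big),\qquad\zeta(u,z,w)=z+\delta\sum_q\psi_q(u)T(w_q),$$

$$S(u\mid z,w)=\overline F_0(u)\big\{1+\kappa(u)T(\zeta(u,z,w))\big\}.$$

LEMMA 3.4. *$S(\cdot\mid z,w)$ is a survival function with density at most $1/5$. Given $(Z,W)$, let the $X_i$ be independent with survival functions $S(\cdot\mid Z_i,W_i)$. Then the $X_i$ are identically distributed and NA, and their marginal is $F_0$ if $\theta=0$. If every $\psi_q$ is nonincreasing, they are also RTD.*

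*Proof.* We have $S(-2\mid z,w)=1$ and $S(8\mid z,w)=0$. On $(-2,8)$,

$$0<\kappa\leqslant\tfrac14,\qquad|\kappa'|\leqslant\tfrac14f_0+\tfrac34\rho,\qquad|\partial_u\zeta|\leqslant\rho.$$

Hence $|\partial_uS+f_0|\leqslant f_0/2+\rho\leqslant f_0$, which proves the first assertion. The law of $(Z_i,W_i)$ does not depend on $i$. If $\theta=0$, then $ET(\zeta(u,Z_i,W_i))=0$ by symmetry, so the marginal is $F_0$.

Let $\phi$ be a bounded nondecreasing function of finitely many $X_j$, and put $\tilde\phi=E[\phi\mid Z,W]$. This is a smooth function with bounded derivatives. As a function of $(z_j,w_j)$ alone, it is a constant plus the integral of $S(\cdot\mid z_j,w_j)$ against a nonnegative measure. Since $\partial_zS\geqslant0$ and $\partial_{w_q}S=\delta\psi_qT'(w_q)\partial_zS$, we get

$$\partial_{w_{jq}}\tilde\phi\geqslant0,\qquad|\nabla_{w_j}\tilde\phi|\leqslant\delta\,\partial_{z_j}\tilde\phi. \tag{3.3}$$

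We use the Gaussian covariance identity (see [19]). If $\Xi$ is Gaussian with covariance $\Sigma$, and $H_1,H_2$ are smooth with bounded derivatives, then

$$\operatorname{Cov}(H_1(\Xi),H_2(\Xi))=\int_0^1E\langle\Sigma\nabla H_1(\Xi),\nabla H_2(\Xi^t)\rangle\,dt.$$

Here $\Xi^t$ is a jointly Gaussian copy of $\Xi$ with cross-covariance $t\Sigma$. Take $\Xi=(Z,W)$, and let $H_1,H_2$ depend on disjoint finite index sets $A_1,A_2$. The identity becomes

$$-\operatorname{Cov}(H_1,H_2)=\sum_{i\in A_1,\,j\in A_2}\tau_{ij}\int_0^1E\big[\delta^2\partial_{z_i}H_1\,\partial_{z_j}H_2-\langle\nabla_{w_i}H_1,\nabla_{w_j}H_2\rangle\big]dt. \tag{3.4}$$

For nondecreasing $\phi_1,\phi_2$ on disjoint index sets, conditional independence gives $\operatorname{Cov}(\phi_1,\phi_2)=\operatorname{Cov}(\tilde\phi_1,\tilde\phi_2)$. This is nonpositive by (3.3) and (3.4), so the family is NA.

Now let the $\psi_q$ be nonincreasing, and let $\phi$ not depend on $X_i$. Put

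$$\zeta_i=\zeta(u,Z_i,W_i),\qquad\omega(u)=ET(\zeta_i),\qquad\Gamma(u)=-\operatorname{Cov}(T(\zeta_i),\tilde\phi).$$

Then

$$E[\phi\mid X_i>u]=E\phi-\frac{\kappa(u)}{1+\kappa(u)\omega(u)}\,\Gamma(u). \tag{3.5}$$

By (3.4), $\Gamma(u)=\sum_{j\neq i}\tau_{ij}\int_0^1E[T'(\zeta_i)Q_j(u)]\,dt$, where

$$Q_j(u)=\delta^2\partial_{z_j}\tilde\phi(\Xi^t)-\delta\sum_q\psi_q(u)T'(W_{iq})\,\partial_{w_{jq}}\tilde\phi(\Xi^t).$$

By (3.2) and (3.3), $Q_j$ is nonnegative and nondecreasing in $u$. Since $|T''|\leqslant2T'$, it follows that $\Gamma\geqslant0$ and $\Gamma'\geqslant-2\rho\Gamma$. On $(-2,8)$ we also have $\kappa'/\kappa\geqslant3\rho$ and $|\omega'|\leqslant\rho$, so

$$\Big(\log\frac{\kappa}{1+\kappa\omega}\Big)'=\frac{\kappa'/\kappa-\kappa\omega'}{1+\kappa\omega}\geqslant\frac{3\rho-\rho/4}{5/4}\geqslant2\rho.$$

Thus the term subtracted in (3.5) is nonnegative and nondecreasing on $(-2,8)$. It vanishes for $u\leqslant-2$, and (1.1) follows. $\square$

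Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,-3]$, equals $0$ on $[3,\infty)$, and has constant slope $-c_\chi<0$ on $[-2,2]$.

LEMMA 3.5. *Under (A1) and (A2) there are $c,C_0>0$ with the following property. Let $m\geqslant C_0$ and $h=h_m$. Let $y_1,\dots,y_N$ be distinct points of $h\mathbb Z\cap[0,1]$, with $mNh^2\geqslant C_0$. Then there is an NA and RTD family $X_{m+1},\dots,X_{2m}$ with marginal $F_0$ for which*

$$Y=\sum_{j=m+1}^{2m}\big[K_{h_j}(x-X_j)-EK_{h_j}(x-X_j)\big]$$

*satisfies $P\big(|Y|\geqslant ch^{-1}\sqrt{m/N}\big)\geqslant c$ whenever $\min_q|x-y_q|\leqslant h$.*

*Proof.* In Lemma 3.4 take

$$\tau_{ij}\equiv1,\qquad\delta=m^{-1/2},\qquad\theta=0,\qquad\psi_q(u)=N^{-1/2}\chi((u-y_q)/h).$$

All the vectors $W_i$ then equal one standard Gaussian vector, which we denote by $\xi=(\xi_1,\dots,\xi_N)$. Put $\eta=\delta/(h\sqrt N)$. Since the $y_q$ are $h$-separated and $N\leqslant2/h$,

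$$\rho\leqslant C\eta,\qquad\delta\sum_q\psi_q\leqslant2\eta,\qquad m/h\leqslant2(m\eta)^2.$$

As $\eta\leqslant C_0^{-1/2}$, condition (3.2) holds for large $C_0$.

Let $\gamma(t)=ET(Z_j+t)$ and $t(u)=\delta\sum_q\psi_q(u)T(\xi_q)$. Given $\xi$, each $X_j$ has density $f_0-(\overline F_0\kappa\,\gamma(t))'$. Since $\gamma(0)=0$, this differs from $f_0$ by at most $C\eta$. Therefore $Y_0=E[Y\mid\xi]$ satisfies $|Y_0|\leqslant Cm\eta$.

Choose $q$ with $|x-y_q|\leqslant h$, and put

$$\beta(u)=\overline F_0(u)\kappa(u)E[\gamma'(t(u))T'(\xi_q)].$$

On $[-1,2]$ we have $\beta\geqslant c$ and $|\beta'|\leqslant C$. The function $\psi_q$ is linear on $\Delta_h(x)$. So Gaussian integration by parts and $\int K=1$ give

$$E[Y_0\xi_q]=-\delta\sum_j\int K_{h_j}(x-u)(\beta\psi_q)'(u)\,du=m\eta\big(c_\chi\beta(x)+O(h)\big)\geqslant cm\eta.$$

Hence $EY_0^2\geqslant c(m\eta)^2$. Together with $|Y_0|\leqslant Cm\eta$, this gives $E|Y|\geqslant E|Y_0|\geqslant cm\eta$.

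The conditional densities are bounded, so $\operatorname{Var}(Y\mid Z,\xi)\leqslant Cm/h$. For fixed $\xi$, the variable $E[Y\mid Z,\xi]$ is a sum of $m$ uniformly bounded functions of single variables $Z_j$. By Gebelein's inequality [20], any two of these have correlation at most $1/m$ in absolute value. Their sum therefore has variance at most $Cm$.

It follows that $EY^2\leqslant C(m\eta)^2$. Since $m\eta=h^{-1}\sqrt{m/N}$, the Paley–Zygmund inequality for $|Y|$ completes the proof. $\square$

## 4. Proofs of main results

Write

$$U_n(x)=n\big(f_n(x)-Ef_n(x)\big),\qquad M_k^*(x)=\max_{2^k<n\leqslant2^{k+1}}|U_n(x)-U_{2^k}(x)|.$$

*Proof of Theorem 2.1.* Put $b_n^2=nh_n^{\alpha-2}$. Then (2.2) says that $U_n=o(b_n\lambda_n)$ a.s.

Let $m=2^k$, $h=h_m$ and $A=\{m+1,\dots,2m\}$. For $j\in A$, the function $K_{h_j}(x-\cdot)$ vanishes outside $\Delta_h(x)$ and has variation at most $C/h$. If $F(x+h)<1$, Lemma 3.2 gives

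$$EM_k^*(x)^2\leqslant Ch^{-2}v_A(\Delta_h(x)). \tag{4.1}$$

Let $\mu$ be as in Lemma 3.3(i). Then $\int E(M_k^*)^2\,d\mu\leqslant Cb_{2^k}^2$ for large $k$. Condition (2.1) is equivalent to $\sum_k\lambda_{2^k}^{-2}<\infty$. Hence, for $\mu$-almost every $x$,

$$\sum_k\Big(\frac{M_k^*(x)}{b_{2^k}\lambda_{2^k}}\Big)^2<\infty\quad a.s. \tag{4.2}$$

The numbers $b_{2^k}$ grow geometrically and $\lambda_n$ is nondecreasing. So (4.2) implies

$$|U_n|\leqslant|U_1|+\sum_{2^k<n}M_k^*=o(b_n\lambda_n)\quad a.s.$$

Let $\mathcal N$ be the set of $x$ at which (2.2) fails. It is Borel, by joint measurability. Suppose that $\mathcal H^\alpha(\mathcal N\cap(-\infty,x_0])>0$ for some $x_0$ with $F(x_0)<1$. By Frostman's lemma ([21], Theorem 8.8), this set carries a nonzero finite measure $\mu$ with $\mu(\Delta_h(y))\leqslant h^\alpha$ for all $y,h$. This contradicts what we have just proved.

To the right of the support of $F$, the sequence $U_n(x)$ is eventually constant. The right endpoint of the support, if finite, is $\mathcal H^\alpha$-null. This proves (i).

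For (ii), Lemma 3.3(ii) and (4.1) give (4.2) at the point $x$, with $\alpha=1$. For (iii), use the second bound of Lemma 3.2, which multiplies the right side of (4.1) by $(k+1)^2$. $\square$

*Proof of Theorem 2.2.* We take the blocks $\{X_j:2^k<j\leqslant2^{k+1}\}$ independent of each other. This preserves both NA and RTD. All variables not specified below are independent with law $F_0$. Write $m=2^k$ and $h=h_m$.

(i) Put $a_k=\lambda_{2^{k+1}}^{-2}$ and $\ell_k=a_k/(1+a_1+\dots+a_k)$. Since $\sum a_k=\infty$, we have $\ell_k/a_k\to0$, and $\sum\ell_k=\infty$ by the Abel–Dini theorem. Keep only those $k$ for which $\ell_k\geqslant k^{-2}$. The sum of the remaining $\ell_k$ still diverges. So there are intervals $J_k\subset[0,1]$ of length $\ell_k$ that cover each point of $[0,1]$ infinitely often.

For each large remaining $k$, let the $y_q$ be the points of $h\mathbb Z\cap[0,1]$ within distance $h$ of $J_k$. Then $N\asymp\ell_k/h$ and $mNh^2\to\infty$. Take the $k$th block from Lemma 3.5.

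Fix $x\in[0,1]$. By the second Borel–Cantelli lemma, almost surely

$$|U_{2m}(x)-U_m(x)|\geqslant c\sqrt{m/(h\ell_k)}$$

for infinitely many $k$. For each such $k$, one of $n=m$ and $n=2m$ satisfies

$$\lambda_n^{-1}\sqrt{h_n/n}\,|U_n(x)|\geqslant c\sqrt{a_k/\ell_k}.$$

The right side tends to infinity, and $Ef_n(x)=f(x)$. This proves (i).

(ii) Choose $N\asymp h^{-\alpha}$ points of $h\mathbb Z\cap[0,1]$ so that each point of $\mathcal E$ is within distance $h$ of one of them. Then $mNh^2\asymp m^{1-\nu(2-\alpha)}\to\infty$. Take all large blocks from Lemma 3.5. For $x\in\mathcal E$, the second Borel–Cantelli lemma gives, almost surely,

$$|U_{2m}(x)-U_m(x)|\geqslant c(mh^{\alpha-2})^{1/2}$$

for infinitely many $k$. This proves (ii). $\square$

REMARK 4.1. Let $\nu<1/2$. In Lemma 3.5 use all the grid points, and take $\psi_q(u)=\frac13\chi_0((u-y_q)/h)$. Here $\chi_0$ is smooth, has values in $[0,1]$, vanishes outside $[-3,3]$, and has constant negative slope on $[-2,2]$. By Lemma 3.4 the family is still NA, and the estimates in the proof of Lemma 3.5 hold with $\eta=\delta/h$. Concatenation gives an NA sequence with

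$$\limsup_n\sqrt{nh_n^2}\,|f_n(x)-f(x)|>0\quad a.s.$$

at every $x\in[0,1]$. So Theorem 2.1(i) is false under NA or END alone.

*Proof of Theorem 2.3.* To the right of the support the assertion is trivial. It suffices to fix $x_1$ with $F(x_1)<1$ and to consider $x<x_1$.

*Step 1: choice of $x$.* By stationarity $D_{ij}=D_{|i-j|}$, and (3.1) gives $\sum_{k\geqslant1}D_k(x_1)<\infty$. Put $R_J=\sum_{k>J}D_k$. Almost every $x<x_1$ has the following properties.

(a) $x$ is a Lebesgue point of $f$.

(b) Every $R_J$, $J\geqslant0$, is differentiable at $x$, and $R_J'(x)\to0$ as $J\to\infty$.

(c) For every $k\geqslant1$, $P(X_1\in\Delta_h(x),\ X_{1+k}\in\Delta_h(x))=o(h)$ as $h\to0$.

Property (b) is Fubini's theorem on termwise differentiation of a convergent series of nondecreasing functions. For (c), let $p_{kd}$ be the density of the measure

$$B\longmapsto P(X_1\in B,\ |X_{1+k}-X_1|\leqslant1/d),\qquad d=1,2,\dots$$

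Since there are no ties, $p_{kd}\downarrow0$ almost everywhere as $d\to\infty$. At a common Lebesgue point of these densities, the probability in (c) is at most $2hp_{kd}(x)+o(h)$ for every $d$. This proves (c).

Fix such an $x$. By (b), $v_A(\Delta_h(x))\leqslant C|A|h$ for small $h$. Then (4.1) and Minkowski's inequality give $EU_n^2\leqslant Cn/h_n$. Hence

$$\frac{h_n}{n}EU_{\lfloor\varepsilon n\rfloor}^2\leqslant C\varepsilon^{1+\nu}, \tag{4.3}$$

with $C$ independent of $\varepsilon\in(0,1)$.

*Step 2: the remaining terms.* Fix $\varepsilon$. Put $h=h_n$, $B_n=\sqrt{nh}$ and $g_j=hK_{h_j}(x-\cdot)$ for $\varepsilon n<j\leqslant n$. These functions have uniformly bounded variation and vanish outside $\Delta=\Delta_{\varepsilon^{-\nu}h}(x)$. Let

$$\bar g_j=Eg_j(X_j),\qquad Y=B_n^{-1}\sum_j\big(g_j(X_j)-\bar g_j\big),\qquad Y_j=Y-B_n^{-1}g_j(X_j).$$

By (a),

$$B_n^{-2}\sum_j\operatorname{Var}g_j(X_j)\to\sigma_\varepsilon^2:=(1-\varepsilon^{1+\nu})\sigma^2(x).$$

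Let $\varphi_n(t)=Ee^{\mathrm itY}$. All estimates below are uniform in $j$ and in $t$ from a bounded set. The function

$$\gamma_j=(g_j-\bar g_j)e^{\mathrm itg_j/B_n}+\bar g_j$$

vanishes outside $\Delta$ and has variation at most $C$. With covariance extended bilinearly,

$$\varphi_n'(t)=\frac{\mathrm i}{B_n}\sum_j\Big\{\big(E\gamma_j(X_j)-\bar g_j\big)Ee^{\mathrm itY_j}+\operatorname{Cov}\big(\gamma_j(X_j),e^{\mathrm itY_j}\big)\Big\}. \tag{4.4}$$

Taylor's formula gives

$$E\gamma_j(X_j)-\bar g_j=\mathrm itB_n^{-1}\operatorname{Var}g_j(X_j)+O(hB_n^{-2}),\qquad Ee^{\mathrm itY_j}=\varphi_n(t)+O(B_n^{-1}).$$

So the first terms in (4.4) contribute $-t\sigma_\varepsilon^2\varphi_n(t)+o(1)$.

Fix $J$, and obtain $Y_j'$ from $Y_j$ by deleting the terms $B_n^{-1}g_k(X_k)$ with $0<|k-j|\leqslant J$. By (c),

$$\big|\operatorname{Cov}(\gamma_j(X_j),e^{\mathrm itY_j}-e^{\mathrm itY_j'})\big|\leqslant\frac C{B_n}\sum_{0<|k-j|\leqslant J}\big[P(X_j\in\Delta,X_k\in\Delta)+h^2\big]=o(h/B_n).$$

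Lemma 3.1, applied to real and imaginary parts, and (b) give

$$\big|\operatorname{Cov}(\gamma_j(X_j),e^{\mathrm itY_j'})\big|\leqslant\frac C{B_n}\sum_{|k-j|>J}c_{jk}(\Delta)\leqslant\frac{Ch}{B_n}\big(R_J'(x)+R_J(x_1)+o(1)\big),$$

where $C$ does not depend on $J$. Insert these bounds in (4.4), and let first $n$ and then $J$ tend to infinity. Since $nh=B_n^2$, we obtain

$$\varphi_n'(t)=-t\sigma_\varepsilon^2\varphi_n(t)+o(1)$$

uniformly on bounded sets. As $\varphi_n(0)=1$, it follows that $\varphi_n(t)\to e^{-\sigma_\varepsilon^2t^2/2}$. Letting $\varepsilon\to0$ and using (4.3) proves the theorem. $\square$

*Proof of Theorem 2.4.* The two rates in the statement coincide at $p=2+1/s$. In each range of $p$, the stated rate is the larger of the two.

*Upper bounds.* Take a smooth kernel $K$ satisfying (A1) whose moments of orders $1,\dots,\lceil s\rceil$ vanish. For $h\leqslant1$ put

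$$\hat f_h(x)=\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad e_h=\hat f_h-E\hat f_h.$$

Then $\|E\hat f_h-f\|_\infty\leqslant Ch^s$. Apply Lemmas 3.2 and 3.3(i) to $K$ and $K'$, with $\mu$ equal to Lebesgue measure on $[0,1]$ and $x_1=2$. Uniformly over the model,

$$E\|e_h\|_2^2\leqslant\frac C{nh},\qquad E\|e_h'\|_2^2\leqslant\frac C{nh^3}. \tag{4.5}$$

Since $\|e_h\|_\infty^2\leqslant\|e_h\|_2^2+2\|e_h\|_2\|e_h'\|_2$, we have $E\|e_h\|_\infty^2\leqslant C/(nh^2)$. Interpolation and Hölder's inequality give

$$E\|e_h\|_p\leqslant Cn^{-1/2}h^{1/p-1},\qquad2\leqslant p\leqslant\infty. \tag{4.6}$$

Let $t_k=2^{-k}n^{-1/(2s+2)}$, and let $k_n$ be the first $k$ with $t_k\leqslant n^{-1/(2s+1)}$. Put $d_k=\hat f_{t_k}-\hat f_{t_{k-1}}$. Choose $B$, depending only on $s,L,K$, so that $\|Ed_k\|_\infty\leqslant Bt_k^s$. Define

$$\hat f=\hat f_{t_0}+\sum_{k=1}^{k_n}d_k^*,\qquad d_k^*=\max\{-Bt_k^s,\ \min(d_k,Bt_k^s)\}.$$

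Then

$$\hat f-f=e_{t_0}+\sum_{k=1}^{k_n}(d_k^*-Ed_k)+\big(E\hat f_{t_{k_n}}-f\big). \tag{4.7}$$

Let $p\geqslant2$. By (4.6), the first term has expected norm at most $Cn^{-(s+1/p)/(2s+2)}$. The last term has norm at most $Cn^{-s/(2s+1)}$. On $[0,1]$,

$$|d_k^*-Ed_k|\leqslant\min\{|d_k-Ed_k|,\ 2Bt_k^s\}.$$

So (4.5) yields, also for $p=\infty$,

$$E\|d_k^*-Ed_k\|_p\leqslant Ct_k^{s(1-2/p)}(nt_k)^{-1/p}=Cn^{-1/p}t_k^{\,s-(2s+1)/p}.$$

We sum these bounds over $1\leqslant k\leqslant k_n$.

- If $p>2+1/s$, they decrease geometrically, and the sum is $O(n^{-(s+1/p)/(2s+2)})$.
- If $2\leqslant p<2+1/s$, they increase geometrically, and the sum is $O(n^{-s/(2s+1)})$.
- If $p=2+1/s$, there are $O(\log n)$ terms, each of order $n^{-s/(2s+1)}$.

With (4.7), this proves the upper bounds for $p\geqslant2$. For $p<2$ use $\|\cdot\|_p\leqslant\|\cdot\|_2$.

*Lower bounds.* An i.i.d. sequence is stationary, NA and RTD. So the classical bound $cn^{-s/(2s+1)}$ holds for all $p\geqslant1$. It follows from Assouad's lemma (see [22], Chapter 2), applied to perturbations of $f_0$ by disjoint mean-zero bumps in $[0,1]$ of width $h\asymp n^{-1/(2s+1)}$ and height $ch^s$.

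For the other bound use Lemma 3.4, with $\theta\in\{0,1\}$ and

$$N=1,\qquad\tau_{ij}=\Big(1-\frac{|i-j|}n\Big)^+,\qquad\delta=n^{-1/2},\qquad\psi_1(u)=\chi\Big(\frac{u-1/2}h\Big),\qquad h=C_1n^{-1/(2s+2)}.$$

Condition (3.2) holds for large $n$. Both resulting sequences are strictly stationary, NA and RTD. For $\theta=0$ the marginal density is $f_0$. For $\theta=1$ it is the density $\tilde f$ with survival function

$$\overline F_0\big\{1+\tfrac14F_0\,\Theta(\delta\psi_1)\big\},\qquad\Theta(t)=e^{-3t}ET\big(Z_1+tT(W_1)\big).$$

The function $\Theta$ is smooth and does not depend on $n$. It satisfies $\Theta(0)=0$ and $\Theta'(0)=ET'(Z_1)\,ET(W_1)>0$.

The $k$th derivative of $\Theta(\delta\psi_1)$ is $O(\delta h^{-k})$. Hence

$$\|\tilde f-f_0\|_{C^s[-1,2]}\leqslant C\delta h^{-s-1}=CC_1^{-s-1}.$$

Also $\tilde f\leqslant1/5$, and for large $n$ both distribution functions equal $2/5$ at the point $2$. So $f_0,\tilde f\in\mathcal F$ if $C_1$ is a large constant. On $\Delta_h(1/2)$ we have $|\tilde f-f_0|\geqslant c\delta/h$, and therefore

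$$\|\tilde f-f_0\|_p\geqslant c\delta h^{1/p-1}\geqslant cn^{-(s+1/p)/(2s+2)}. \tag{4.8}$$

We may realize $W_i=n^{-1/2}\sum_{k=i}^{i+n-1}\xi_k$, where the $\xi_k$ are independent $N(\theta/\sqrt n,1)$ variables. The conditional law of $X_1,\dots,X_n$ given $\xi_1,\dots,\xi_{2n-1}$ does not depend on $\theta$. So the Kullback–Leibler divergence between the two sample laws is at most $(2n-1)/(2n)<1$. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$.

For any estimator, the triangle inequality now shows that the two risks add up to at least $(1-2^{-1/2})\|\tilde f-f_0\|_p$. Together with (4.8), this completes the proof. $\square$

*Proof of Theorem 2.5.* For $x\in G$, Taylor's formula gives

$$|Ef_n(x)-f(x)|\leqslant\frac Cn\sum_{j\leqslant n}h_j^2.$$

After multiplication by $\sqrt{nh_n}$, this is bounded if $\nu=1/5$ and tends to zero if $\nu>1/5$.

The orthant inequalities bound $E\exp(tnF_n(x))$ by its value under independence, for every real $t$. Hoeffding's bound and the Borel–Cantelli lemma then give $F_n(x)-F(x)=O(\sqrt{\log n/n})$ a.s. In the identity

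$$r_n(x)-r(x)=\frac{f_n(x)-f(x)}{1-F_n(x)}+\frac{r(x)\big(F_n(x)-F(x)\big)}{1-F_n(x)}, \tag{4.9}$$

the denominators therefore tend to $\overline F(x)>0$, and the last term is $o((nh_n)^{-1/2})$ a.s.

Take $\lambda_n^2=\log n(\log\log n)^l$ for large $n$. Then (2.1) holds exactly when $l>1$. Part (i) follows from (4.9), Theorem 2.1(i) and Theorem 2.2(i). Part (ii) follows from (4.9), Theorem 2.3 and Slutsky's lemma. $\square$
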